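# One Partition for Every Bounded Loss: How Many Bins Are Needed

Claude

*Autonomous unpublished manuscript*

***Abstract*—A partition of a categorical feature is normally designed for one loss function. We ask how many bins a single partition needs in order to serve all loss functions with values in [0, 1]. Suppose that the feature and the class take finitely many values, and that each such loss has its own *K*-bin partition with excess risk at most ε. We determine the worst-case number of bins that one partition needs to achieve excess risk at most *c*ε for all these losses at once. For fixed ε and *c* with *c*ε < 1, and for large *K*, the answer is a staircase. If *c* < 2, no number of bins depending only on *K* suffices. If 2 < *c* < 3, the number is $K^{\Theta(\log K)}$. If 2*r* + 1 < *c* < 2*r* + 3 for an integer *r* ≥ 1, it is $K^{1+1/r+o(1)}$. The upper bounds depend neither on the size of the feature alphabet nor on the number of classes. For *c* > 3, the partition can be found in randomized polynomial time by rounding a linear program. We give applications to decision trellises with conditionally independent features and to blind compression.**

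***Index Terms*—Approximate sufficiency, decision trees, Le Cam deficiency, partitioning, quantization, shared randomness.**

## I. Introduction

A partition of a categorical feature $X$ is a map $\alpha$ from its finite alphabet $A$ to a small set of bins. It is used to predict a class $Y$, which also takes finitely many values. We call the joint distribution of $(X,Y)$ the *source*. Given a loss function $\ell(y,\hat y)$, the cost of observing only the bin is the *excess risk*

$$\Delta(\alpha,\ell)=\min_\beta E\,\ell(Y,\beta(\alpha(X)))-\min_\beta E\,\ell(Y,\beta(X)).$$

This is the average divergence $\Delta_2$ that Chou's partitioning algorithm [1] seeks to minimize. In this paper a *loss* is any function $\ell$ with values in $[0,1]$ and any finite set of outputs $\hat y$.

The loss is often unknown when the partition is designed. Suppose, for example, that the outcomes of a medical test are to be reported in a few categories. Each user of the report has different treatments available and different costs of error. The same difficulty arises inside a decision tree or trellis, even when the final loss is fixed. The output attached to an internal node is a whole subgraph of further tests, and the loss that this subgraph induces is not yet known when a greedy procedure designs the node.

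We therefore compare two quantities:

$$\delta(K)=\sup_\ell\ \min_{\alpha\text{ with}\le K\text{ bins}}\Delta(\alpha,\ell),\qquad u(m)=\min_{\alpha\text{ with}\le m\text{ bins}}\ \sup_\ell\ \Delta(\alpha,\ell).$$

The first is the guarantee available when the partition is tailored to the loss. The second is the guarantee available from one *universal* partition. Clearly $\delta(K)\le u(K)$.

A comparison loss by loss would ask too much. Let $X=Y$ be uniform on $N\gg m$ letters, and take any $m$-bin partition. Some set of letters contains about half of each bin. The partition is nearly useless for predicting membership in this set, although two tailored bins predict it perfectly.

Let $m^*(K;\varepsilon,c)$ be the least $m$ such that every source with $\delta(K)\le\varepsilon$ has $u(m)\le c\varepsilon$. The source may have any number of letters and classes, so it is not evident that $m^*$ is ever finite. Our main result is Table I.

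**TABLE I**
**Bins needed by a universal partition ($\varepsilon,c>0$ fixed, $c\varepsilon<1$, $K\to\infty$)**

| Factor $c$ | $m^*(K;\varepsilon,c)$ |
|---|---|
| $c<2$ | $\infty$ |
| $2<c<3$ | $K^{\Theta(\log K)}$ |
| $3<c<5$ | $K^{2+o(1)}$ |
| $5<c<7$ | $K^{3/2+o(1)}$ |
| $2r+1<c<2r+3$, $r\ge1$ | $K^{1+1/r+o(1)}$ |

Earlier work on partitioning mostly fixes the loss. Fisher [2] in 1958 and Breiman *et al.* [3] in 1984 described optimal partitions for scalar regression and for two classes. Chou [1] and Burshtein *et al.* [4] treated general losses and impurities. For the log likelihood loss, Kartowsky and Tal [5] found the worst-case decay of the excess risk for a fixed number of classes, and Cicalese and Laber [6] showed that the optimum is hard to approximate.

The study of all losses at once goes back to Blackwell [7] in 1953 and Le Cam [8] in 1964. The quantity $\sup_\ell\Delta(\alpha,\ell)$ is the prior-weighted Le Cam deficiency of $\alpha$, which van Rooyen and Williamson [9] used to study generic features. Duchi *et al.* [10] characterized when two losses rank all quantizers alike. In 2026, Harbuzova *et al.* [11] showed that one vector quantization codebook serves all weighted squared errors at a price of at most 0.11 bit per coordinate. Their question is the closest in spirit to ours, but it concerns a common codebook for quadratic losses.

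Section II shows that $\delta(K)$ is also the error of one-shot *blind compression* with shared randomness. Blind compression has been studied for memoryless sources in [12], [13]. Newman's method [14] removes shared randomness at a cost that grows with the input alphabets. To our knowledge, no bound on $m^*$ independent of the alphabets was known for any constant $c$.

We borrow several standard tools. The rounding step uses soft covering and the likelihood encoder [15], [16]. The sampling of $O(\log K)$ classes in Section III-C follows [17], [18]. The lower bounds use polynomial designs [19] and the extraction property of random tables [20].

Section II restates $\delta$ and $u$ as simulation errors. Section III constructs universal partitions, and Section IV constructs sources that match these bounds. Section V gives applications, and Section VI concludes. The Appendix supplies a random table used in Section IV.

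## II. Loss, Excess Risk, and Simulation

Write $P(x,y)$ for the source and $\pi(y)$ for the class prior. We assume that every letter has positive probability. For an array $F(x,y)$, let $|F|$ be the sum of its absolute values, $F_+$ its positive part, and $F(G)$ its sum over a set $G$ of pairs.

A channel $W$ acts on the letter and leaves the class alone:

$$FW(x',y)=\sum_xF(x,y)W(x'\mid x).$$

Maps are regarded as channels, and products are read from left to right. The total variation distance between probability arrays is $\tau(P,P')=|(P-P')_+|$. Applying a channel to both arrays cannot increase it. Their *overlap* is $1-\tau(P,P')=|\min(P,P')|$.

A *decoder* for $\alpha$ is a channel $T$ from the bins to $A$. Let $\mathcal W_K$ be the set of mixtures of maps $A\to A$ that each take at most $K$ values.

Fix a loss, and apply its optimal rule for $X$ to the output of a channel $W:A\to A$. The risk rises by at most $\tau(PW,P)$. If $W=\alpha T$, the result is a randomized rule based on $\alpha(X)$. If $W\in\mathcal W_K$, some map in the mixture does at least as well as $W$, and this map defines a $K$-bin partition. Hence

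$$\sup_\ell\Delta(\alpha,\ell)\le\min_T\tau(P\alpha T,P),\qquad \delta(K)\le\min_{W\in\mathcal W_K}\tau(PW,P).\tag{1}$$

Conversely, consider losses whose output set is $A$, and write $\langle\ell,F\rangle=\sum\ell(y,x)F(x,y)$. Then $\tau(PW,P)=\max_\ell\langle\ell,PW-P\rangle$. The Bayes risk of such a loss is at most $\langle\ell,P\rangle$, the risk of the identity rule. Therefore

$$\min_T\langle\ell,P\alpha T-P\rangle\le\Delta(\alpha,\ell),\qquad\min_{W\in\mathcal W_K}\langle\ell,PW-P\rangle\le\delta(K).$$

Maximizing over $\ell$ and applying the minimax theorem reverses both inequalities in (1).

*Lemma 1 (Simulation):* Both relations in (1) are equalities.

The first equality is Le Cam's randomization criterion [8].

We call a channel *$K$-dominated* if $W(x'\mid x)\le K\rho(x')$ for some probability vector $\rho$. Any mixture of maps with at most $K$ values is $K$-dominated. Indeed, $W(x'\mid x)$ is at most the probability that $x'$ lies in the range of the random map, and these probabilities sum to at most $K$.

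We use Hoeffding's inequality [21] in the following form. A sum of independent terms with ranges of lengths $c_i$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum c_i^2)$.

## III. Universal Partitioning

Lemma 1 supplies a dominated channel that nearly preserves the source. In general this channel cannot be imitated by a partition with few bins. We show that two dominated channels in series can be imitated, on the part of the source where the letter does not reveal too much about the class.

### A. Rounding a Two-Step Channel

Let $V$ be a channel from $A$ to a finite set $\mathcal Z$, and let $W$ be a channel from $\mathcal Z$ to $A$. Assume that

$$V(z\mid x)\le\Lambda\lambda(z),\qquad W(x'\mid z)\le J\rho(x')$$

for probability vectors $\lambda$ and $\rho$. Put $R(x',y)=\rho(x')\pi(y)$. Given a probability vector $\nu$ on $A$ and an integer $n\ge1$, construct a random partition $\alpha$ and decoder $T$ as follows.

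1) Give each letter with $\nu(x)\ge1/n$ its own bin, with decoder $VW(\cdot\mid x)$.

2) Draw $z_1,\dots,z_n$ independently from $\lambda$. Create bins $1,\dots,n$ with decoders $W(\cdot\mid z_i)$. Put
$$e_i(x)=\frac{V(z_i\mid x)}{n\lambda(z_i)},\qquad\sigma(x)=\sum_ie_i(x).$$

3) Assign each remaining letter independently to bin $i$ with probability $e_i(x)/\max(1,\sigma(x))$. With the leftover probability, assign it to a single overflow bin, whose decoder is arbitrary.

There are at most $2n+1$ bins. We analyze their effect on a nonnegative array $F$ that satisfies

$$F(x,y)\le\theta\nu(x)\pi(y),\qquad FV(z,y)\le\theta\lambda(z)\pi(y).\tag{2}$$

The letters of step 1 contribute equally to $FVW$ and $F\alpha T$. Deleting them from $F$ preserves (2), so we may assume that $F$ vanishes on them. Then $F(x,y)\le\theta\pi(y)/n$.

Fix $(x',y)$, put $b=\theta JR(x',y)/n$, and define

$$\begin{aligned}
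S_0&=FVW(x',y),\\
S_1&=\sum_{x,i}F(x,y)e_i(x)W(x'\mid z_i)=\sum_i\frac{FV(z_i,y)}{n\lambda(z_i)}W(x'\mid z_i),\\
S_2&=\sum_{x,i}F(x,y)\frac{e_i(x)}{\max(1,\sigma(x))}W(x'\mid z_i),\\
S_3&=\sum_{x:\,\alpha(x)\in\{1,\dots,n\}}F(x,y)W(x'\mid z_{\alpha(x)}).
\end{aligned}$$

Since $S_3\le F\alpha T(x',y)$, the value of $(FVW-F\alpha T)_+$ at $(x',y)$ is at most

$$|S_0-S_1|+(S_1-S_2)+|S_2-S_3|.$$

The variable $S_1$ is a sum over $i$ of independent terms in $[0,b]$, and its mean is $S_0$. Its variance is thus at most $bS_0$. Given the $z_i$, the variable $S_3$ is a sum over $x$ of independent terms in $[0,b]$, and its mean is $S_2\le S_1$. Thus $E(S_3-S_2)^2\le bS_0$ as well. The first and third terms each have expectation at most $\sqrt{bS_0}$.

The middle term, summed over all $(x',y)$, equals $\sum F(x,y)(\sigma(x)-1)_+$. Here $\sigma(x)$ has mean 1 and variance at most $\Lambda/n$. Summing over a set $G$ and applying the Cauchy–Schwarz inequality gives the following bound.

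*Lemma 2 (Rounding):* If $F\ge0$ satisfies (2), then for every fixed set $G$ of pairs,

$$E\,(FVW-F\alpha T)_+(G)\le|F|\sqrt{\Lambda/n}+2\sqrt{\theta J\,R(G)\,|F|/n}.$$

### B. Odd Factors

Fix an integer $r\ge1$ and a tolerance $0<\eta\le1$. Let $\varepsilon_0$ be the minimum of $\tau(PW_0,P)$ over channels $W_0:A\to A$ and probability vectors $\rho_0$ with $W_0(x'\mid x)\le K\rho_0(x')$. This is a linear program, and $\varepsilon_0\le\delta(K)$ by Lemma 1.

We first make the dominating vector stationary, using the restart device of PageRank [22]. Put $\gamma=\eta/(4r+2)$ and

$$W(x'\mid x)=(1-\gamma)W_0(x'\mid x)+\gamma\rho_0(x').\tag{3}$$

Let $\nu$ be a stationary distribution of $W$. Then $\nu\ge\gamma\rho_0$, so $W(x'\mid x)\le J\nu(x')$ with $J=K/\gamma$. Put

$$R(x,y)=\nu(x)\pi(y),\qquad P_2=PW^2,\qquad\varepsilon_1=\varepsilon_0+\gamma.$$

We have

$$RW=R,\qquad PW\le JR,\qquad\tau(PW,P)\le\varepsilon_1,\qquad\tau(P_2,P)\le2\varepsilon_1.\tag{4}$$

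Next we slice the source according to its density relative to $R$. Let $\theta_j=J^{j/r}$ and

$$F_1=\min(P,\theta_1R),\qquad F_j=\min(P,\theta_jR)-\min(P,\theta_{j-1}R)\quad(2\le j\le r).$$

By (4), the remainder $P-\sum_jF_j$ has mass

$$|(P-JR)_+|\le|(P-PW)_+|\le\varepsilon_1.\tag{5}$$

A dense slice has a large $\theta$ in Lemma 2. We compensate by showing that its image lies mostly in a set of small $R$-measure. Let $G_1$ be the set of all pairs, and let $G_j=\{P_2>\theta_{j-1}R\}$ for $j\ge2$. In all cases $R(G_j)\le1/\theta_{j-1}$.

Fix $j\ge2$ and put $H=(P-\theta_{j-1}R)_+$. Since $P\le H+\theta_{j-1}R$ and $RW=R$, we have $P_2\le HW^2+\theta_{j-1}R$. Consequently,

$$HW^2(G_j)\ge|(P_2-\theta_{j-1}R)_+|\ge|H|-\tau(P,P_2).$$

Now $|HW^2|=|H|$ and $F_j\le H$, so

$$F_jW^2(G_j^{\,c})\le2\varepsilon_1\qquad(2\le j\le r).\tag{6}$$

Apply the construction of Section III-A with $V=W$, $\lambda=\rho=\nu$, and $\Lambda=J$. Each $F_j$ satisfies (2) with $\theta=\theta_j$. Let

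$$\Xi=\sum_j(F_jW^2-F_j\alpha T)_+(G_j).$$

Since $\sum_j|F_j|\le1$, Lemma 2 gives

$$E\,\Xi\le\sqrt{J/n}+2\sqrt{J^{1+1/r}/n}\,\sum_j\sqrt{|F_j|}\le3\sqrt{rJ^{1+1/r}/n}.$$

By (5) and (6), $|(P_2-P\alpha T)_+|\le\varepsilon_1+2(r-1)\varepsilon_1+\Xi$. Adding the distance from $P_2$ to $P$ yields

$$\tau(P\alpha T,P)\le(2r+1)\varepsilon_0+\eta/2+\Xi.$$

If $n=\lceil144\,rJ^{1+1/r}/\eta^2\rceil$, then $\Xi\le\eta/2$ with probability at least $1/2$. This justifies the following procedure.

*Algorithm (Universal Partitioning):* Solve the linear program for $W_0$, form (3), and compute $\nu$. Perform steps 1–3 of Section III-A with this $n$. Evaluate $\min_T\tau(P\alpha T,P)$ by a second linear program. Repeat steps 1–3 until this value is at most $(2r+1)\varepsilon_0+\eta$.

The expected number of rounds is at most two. Since $(4r+2)^{1+1/r}=O(r)$, Lemma 1 gives our first theorem.

*Theorem 1 (Universal Partitioning):* For every finite source, all integers $K,r\ge1$, and $0<\eta\le1$, there is a partition $\alpha$ with $O(r^2\eta^{-4}K^{1+1/r})$ bins such that

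$$\Delta(\alpha,\ell)\le(2r+1)\,\delta(K)+\eta$$

for every loss $\ell$ with values in $[0,1]$. The implied constant is absolute. For rational data, $\alpha$ can be found in expected time polynomial in the length of the table $P$ and in $K$, $r$, and $1/\eta$.

### C. The Factor Two

We can lower the factor from 3 to 2 by using a first channel that loses almost nothing. Let $K\ge2$ and $0<\eta\le1$, and put $\gamma=\eta/4$ and $\delta=\delta(K)$.

Call a pair $(x,y)$ *sharp* if $P(y\mid x)>K\pi(y)/\gamma$. The classes that are sharp for a given letter have total prior probability at most $\gamma/K$. Consider the loss with outputs in $A$ that is 0 on sharp pairs and 1 elsewhere. Its Bayes risk is at most $1-P(\text{sharp})$. Any rule with $K$ outputs has risk at least $1-\gamma$. Hence $P(\text{sharp})\le\delta+\gamma$.

Obtain $F$ from $P$ by deleting the sharp pairs, and then deleting each letter that retains less than a fraction $\gamma$ of its probability. Then $|F|\ge1-\delta-2\gamma$. For a surviving letter, the normalized row $F(\cdot\mid x)$ is at most $K\pi/\gamma^2$.

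Let $k=\lceil\gamma^{-2}\ln K\rceil$. On input $x$, let $V$ output $k$ independent classes drawn from $F(\cdot\mid x)$, or from $\pi$ if $x$ was deleted. Thus $V\le\Lambda\lambda$, where $\lambda=\pi^{\otimes k}$ and $\Lambda=(K/\gamma^2)^k$.

Take any loss $\ell$ with outputs in $A$. By the definition of $\delta$, there is a map $\beta:A\to A$ with at most $K$ values such that

$$\langle\ell,F\beta\rangle\le\langle\ell,P\beta\rangle\le\langle\ell,P\rangle+\delta.$$

Let $g(z)$ be the output in the range of $\beta$ with the least average loss on the sample $z$. By Hoeffding's lemma, the expected maximum over $K$ outputs of the true loss minus the sample loss is at most $\sqrt{\ln K/(2k)}\le\gamma$. The sample loss of $\beta(x)$ is unbiased. Therefore

$$\langle\ell,FVg\rangle\le\langle\ell,F\beta\rangle+\gamma\le\langle\ell,P\rangle+\delta+\gamma.$$

By the minimax theorem, some mixture $W$ of maps with at most $K$ values satisfies $|(FVW-P)_+|\le\delta+\gamma$. It follows that

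$$|(P-FVW)_+|=|(FVW-P)_+|+1-|F|\le2\delta+3\gamma.$$

Apply Lemma 2 with $\nu$ the marginal of $X$, with $\theta=\Lambda$ and $J=K$, and with $G$ the set of all pairs. For $n=\lceil9\Lambda K/\gamma^2\rceil$, some outcome has $|(FVW-F\alpha T)_+|\le\gamma$. Since $P\alpha T\ge F\alpha T$, we obtain $\tau(P,P\alpha T)\le2\delta+4\gamma$.

*Theorem 2 (Factor Two):* For every finite source, $K\ge2$, and $0<\eta\le1$, we have $u(m)\le2\delta(K)+\eta$ for some $m$ with

$$\ln m=O\big(\eta^{-2}\ln K\,\ln(K/\eta)\big).$$

The implied constant is absolute.

## IV. Sources That Need Many Bins

### A. From Markov Chains to Sources

Consider a Markov chain $Y=X^{(0)}\to X^{(1)}\to\cdots\to X^{(L-1)}$ with $L$ layers. It has *width* $\kappa$ if each transition is a mixture of maps with at most $\kappa$ values. Let $P^*$ be the law of $(X^{(L-1)},Y)$.

An *$m$-bin simulation from layer $n$* consists of a partition $Z=\alpha(X^{(n)})$ with at most $m$ bins and a decoder $T$. The decoder produces from $Z$ a letter $X'$ of the last layer. We call the chain *$(m,\zeta)$-hard* if, for every such simulation from every layer, the law of $(X',Y)$ has overlap at most $\zeta$ with $P^*$.

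Given such a chain, let $X=(n,X^{(n)})$, where $n$ is uniform and independent of the chain. Consider the channel that advances one layer and sends the last layer to a fixed letter. It belongs to $\mathcal W_{L\kappa}$ and reproduces every layer except the first. Thus $\delta(L\kappa)\le1/L$.

Now take any $m$-bin partition of this source and any decoder. Follow the decoder by the channel that runs the chain to its end. This takes $P$ to $P^*$, and takes $P\alpha T$ to an average of $L$ simulated laws. The overlap of the average with $P^*$ is at most the sum of the $L$ overlaps. Hence $u(m)\ge1-L\zeta$.

Finally, multiply all probabilities by $\mu=\min(1,L\varepsilon)$, and put the remaining mass on a new letter with a new class. Giving this letter its own bin shows that $\delta(L\kappa+1)\le\varepsilon$. Extending each loss by zero on the new class shows that $u(m)\ge\mu(1-L\zeta)$. If $c<L$ and $c\varepsilon<1$, then $\mu>c\varepsilon$, and we obtain the following.

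*Lemma 3 (Chains):* Let $c<L$ and $c\varepsilon<1$. There is a $\zeta>0$, depending only on $L$, $\varepsilon$, and $c$, with the following property. If an $(m,\zeta)$-hard chain with $L$ layers and width $\kappa$ exists, then $m^*(K;\varepsilon,c)>m$ for all $K>L\kappa$.

We bound each overlap in the same way. We define when a letter $x'$ *fits* a class $y$, so that fitting has $P^*$-probability one. After seeing the simulation, we declare certain pairs *excluded*. Then

$$\text{overlap}\le P^*(\text{excluded})+\Pr\{(X',Y)\text{ fits and is not excluded}\}.\tag{7}$$

When only some coordinates appear in $T(\cdot\mid z)$, we mean the corresponding marginal.

### B. A Chain with Two Layers

Write $[D]=\{1,\dots,D\}$. Let $Y$ be a uniform string $b\in[D]^{s^2}$, and let $X^{(1)}=(i,b_i)$ for a uniform position $i$. Fixing $i$ shows that the width is $D$. A letter $(i',w')$ fits $b$ if $w'=b_{i'}$.

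Consider a simulation from layer 0. Exclude a pair if $T(i'\mid\alpha(y))\ge1/s$. At most $s$ positions are excluded for each $y$, so $P^*(\text{excluded})\le1/s$. For each fixed bin $z$, consider

$$\sum_{i:\,T(i\mid z)<1/s}T(i,b_i\mid z).$$

Under uniform $b$, this is a sum of independent terms with total mean at most $1/D$. The squared lengths of their ranges sum to at most $1/s$. By Hoeffding's inequality, all $m$ such sums are at most $2/D$, except with probability $me^{-2s/D^2}$. Therefore

$$\text{overlap}\le1/s+2/D+me^{-2s/D^2}.\tag{8}$$

The same argument applies when the chain has further independent components, on which $\alpha$ may also depend.

In a simulation from layer 1, we have $i'=i$ with probability at most $m/s^2$. A letter with $i'\ne i$ fits with probability $1/D$. So for any $m$, this chain is $(m,3/D)$-hard once $s$ is large enough.

### C. A Chain with $2r+3$ Layers

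The longer chain has independent components $0,1,\dots,r+1$, which are degraded one after another. Components $1,\dots,r$ each take about $Q$ values to carry along. The component being degraded spends two layers in states that require a further factor of $Q$. Shared randomness saves this factor, and we will show that a fixed partition cannot.

Fix integers $r\ge0$ and $D\ge2$, and let $q\to\infty$ through powers of two. If $r\ge1$, let $t$ be a fixed positive integer. If $r=0$, let $t=\lfloor\ln q/(4D\ln D)\rfloor$. Put

$$k=Dt,\qquad Q=q^t,\qquad s=\lceil(\ln q)^3\rceil,\qquad d=s^5.$$

In both cases $\ln Q=o(s)$, and $D^k\le q^{1/4}$ for large $q$.

Choose a set $C\subset\mathbb F_q$ of $k$ *columns*, and let $\Omega=C\times\mathbb F_q$. A *curve* is the graph over $C$ of a polynomial of degree less than $t$. There are $Q$ curves. Each point of $\Omega$ lies on $Q/q$ of them, and any $t$ distinct points lie on at most one.

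Choose also a set $I\subset\mathbb F_Q$ of size $d$ containing 0, and a table of functions $\phi_{a,f}:\Omega\to[D]$ indexed by $a,f\in\mathbb F_Q$. We specify the table below.

Component 0 is the chain of Section IV-B, and we call its second state *final*. Each of the components $1,\dots,r$ passes through four stages.

- *Stage 0* is $(a,\omega)$, where the *key* $a\in\mathbb F_Q$ and the point $\omega\in\Omega$ are independent and uniform.
- *Stage 1* is $(a,o)$, where $o$ is a uniform curve through $\omega$.
- *Stage 2* is $(a,f,w)$. Here $f$ is uniform in $\mathbb F_Q$, and $w\in[D]^C$ lists the values of $\phi_{a,f}$ along $o$.
- *The final stage* is $(i,v,w)$, where $i$ is uniform in $I$ and $v=f+ai$.

Component $r+1$ is the same, except that $a=i=0$. Its stage 2 is already final.

In $X^{(0)}=Y$, all components are in their initial states. For $1\le j\le r+1$, layers $2j-1$ and $2j$ have component $j$ in stages 1 and 2, respectively. In both layers, the earlier components are final and the later ones are in stage 0. This gives $L=2r+3$ layers.

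To bound the width, fix all random choices in one transition. Component 0 takes at most $s^2D$ values. One of the components $1,\dots,r$ takes at most $Qkq$ values if it ends the transition in stage 0 or 1, since it began in stage 0. It takes at most $QD^k$ values if it ends in stage 2, since $f$ is fixed. It takes at most $dQD^k\le Qkq$ values if it is final. Similarly, component $r+1$ takes at most $kq$ values. Thus, for large $q$, the chain has width

$$\kappa=s^2D\,Q^r(kq)^{r+1}=q^{\,rt+r+1+o(1)}.\tag{9}$$

Say that $(f,w)$ fits $(a,\omega)$ if $\phi_{a,f}(\omega)$ equals the entry of $w$ in the column of $\omega$. Say that $(i,v,w)$ fits $(a,\omega)$ if $(v-ai,w)$ does. A letter of the last layer fits $y$ if all its components fit. This holds with $P^*$-probability one.

The Appendix shows that, for large $q$, some table has the following three properties. A *weighting* is a nonnegative vector with total mass at most one.

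**(P1)** Fix $a$. Take a weighting of points $\omega$ with mass at most $1/s$ on each point, and a weighting of pairs $(f,w)$ with mass at most $1/s$ on each $f$. Their product gives mass at most $2/D$ to fitting pairs.

**(P2)** Take a weighting of pairs $(a,\omega)$ with mass at most $s^{-3}$ on each $a$, and a weighting of triples $(i,v,w)$ with mass at most $1/s$ on each $(i,v)$. Their product gives mass at most $3/D$ to fitting pairs.

**(P3)** Call a stage-2 state $(a,f,w)$ *typical* if $\Pr(w\mid a,f)\ge D^{-k-1}$. Given a typical state, any fixed $(f',w')$ with $f'\ne f$ fits $(a,\omega)$ with probability at most $2/D$.

Note that a stage-2 state is atypical with probability at most $1/D$.

### D. Hardness of the Chain

We now bound the overlap of any simulation with

$$m=\lfloor Q^{r+1}/s^{3r+t+2}\rfloor\tag{10}$$

bins. For layer 0, (8) gives $2/D+o(1)$, because $\ln m=o(s)$.

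Fix a layer $n\in\{2j-1,2j\}$. Subscripts indicate components, and primes indicate coordinates of $X'$. We omit the subscript for component $j$. Put

$$\xi=(i_h,v_h)_{1\le h<j},\qquad\xi'=(i'_h,v'_h)_{1\le h<j},\qquad f'_h=v'_h-a_hi'_h,$$

where $a_h$ is the true key. Let $T(f'\mid z,a)$ be the probability that the decoder at bin $z$ yields the value $f'$ when the key is $a$. We write $p(\cdot\mid\cdot)$ for the conditional probabilities of unprimed variables. Given $Z$, the letter $X'$ is independent of the whole chain.

*The excluded pairs.* Call a bin $z$ *reachable* from $y$ if $\Pr(Z=z\mid Y=y)>0$. Since $\alpha$ is deterministic, the number of reachable bins is at most the number of possible values of $X^{(n)}$ given $y$. This number is at most

$$s^2(dQD^k)^{j-1}\times\begin{cases}Q/q&\text{if }n\text{ is odd},\\QD^k&\text{if }n\text{ is even}.\end{cases}\tag{11}$$

Exclude $(x',y)$ if some bin $z$ reachable from $y$ satisfies $T(\xi'\mid z)\ge1/s$ together with one of these conditions:

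**(E1)** $T(i'_h,v'_h\mid z)\ge1/s$ for some $h$ with $j\le h\le r$;

**(E2)** $n$ is odd and $T(f'\mid z,a)\ge1/s$.

Under $P^*$ and given $y$, the components are independent. Each pair $(i_h,v_h)$ with $1\le h\le r$ is uniform on $dQ$ values, and $f$ is uniform on $Q$ values. A distribution has at most $s$ atoms of mass at least $1/s$. So (11) gives

$$P^*(\text{excluded})\le\frac{r\,s^4D^{kj}}{d}+\frac{s^4D^{k(j-1)}}{q}=o(1).$$

Here we used that $D^k$ is constant when $r\ge1$, and that $j=1$ when $r=0$.

*The remaining pairs.* We discard five kinds of unlikely events.

1) *The simulation fits, but $\xi'\ne\xi$, or $n$ is even and $f'\ne f$.*

Let $1\le h<j$, or let $h=j$ with $n$ even. Given $(a_h,f_h,w_h)$, the point $\omega_h$ is independent of $X'$. By (P3) and the bound on atypical states,
$$\Pr\{\text{fit},\ f'_h\ne f_h\}\le3/D.$$
Suppose next that $h<j$ and $f'_h=f_h$, but $(i'_h,v'_h)\ne(i_h,v_h)$. Then $a_h=(v'_h-v_h)/(i'_h-i_h)$, so the key has been guessed from $(X^{(n)},X')$. The key is uniform and independent of $(i_h,v_h)$ and the other components, and $w_h$ takes only $D^k$ values. Such a guess therefore succeeds with probability at most $D^k/Q=o(1)$.

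2) *We have $\xi'=\xi$, but $p(\xi\mid Z)<1/s$ or $T(\xi'\mid Z)<1/s$. Or $n$ is even and $f'=f$, but $p(f\mid Z,a)<1/s$.*

The variables $\xi,\xi'$ are independent given $Z$. The variables $f,f'$ are independent given $(Z,a)$. The total probability is thus at most $3/s$.

3) *The simulation fits, but $p(a_h\mid Z)<s^{-3}$ and $T(i'_h,v'_h\mid Z)<1/s$ for some $j\le h\le r$.*

Condition on $Z$ and apply (P2) to the two conditional laws, restricted to the values just described. The probability is at most $3/D$ for each $h$.

4) *The layer $n$ is odd and the simulation fits, but $p(\omega\mid Z,a)<1/s$ and $T(f'\mid Z,a)<1/s$.*

Condition on $(Z,a)$ and apply (P1) in the same way. The probability is at most $2/D$.

5) *The layer $n$ is odd and $\omega\in B$, but $|o\cap B|<t$, where $B$ is the set of points with conditional probability at least $1/s$ given $(Z,a)$.*

The set $B$ is determined by $X^{(n)}$. Given $X^{(n)}$, the point $\omega$ is uniform on the $k$ points of $o$. The probability is at most $t/k=1/D$.

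Each of the components $1,\dots,r+1$ has contributed at most $3/D+o(1)$. So the discarded events have total probability at most $3(r+1)/D+o(1)$.

Suppose that $(X',Y)$ fits, is not excluded, and avoids these events. By 1) and 2), both $p(\xi\mid Z)$ and $T(\xi'\mid Z)$ are at least $1/s$. The bin $Z$ is reachable from $Y$, so (E1) and (E2) must both fail at $Z$. By 3), we then have $p(a_h\mid Z)\ge s^{-3}$ for all $j\le h\le r$.

If $n$ is even, 1) and 2) leave at most $s$ possibilities for $f$, given $(Z,a)$. If $n$ is odd, 4) and 5) show that $o$ contains $t$ points of $B$. Since $|B|\le s$, this leaves at most $s^t$ possibilities for $o$.

Thus the tuple $(\xi,a_j,\dots,a_r,f)$ for even $n$, or $(\xi,a_j,\dots,a_r,o)$ for odd $n$, belongs to a list of at most $s^{3r+t+1}$ values determined by $Z$. This tuple is uniformly distributed on

$$(dQ)^{j-1}Q^{r-j+2}\ge Q^{r+1}$$

values. By (10), it belongs to the union of the $m$ lists with probability at most $1/s$. Substituting these estimates in (7) completes the analysis.

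*Lemma 4 (Hard Chains):* For all sufficiently large $q$, the chain of Section IV-C has $2r+3$ layers and width (9), and is $(m,4(r+1)/D)$-hard for the $m$ in (10).

### E. The Staircase

Fix $\varepsilon,c>0$ with $c\varepsilon<1$. In each case below, we choose the constant $D$ large enough for Lemma 3.

If $c<2$, the chain of Section IV-B has width $D$ and can be made hard for any $m$. Thus $m^*=\infty$ whenever $K>2D$.

If $c<2r+3$, use Lemma 4 with the largest $q$ for which $\kappa<K$. By (9), $K=q^{\,rt+r+1+o(1)}$. For $r=0$, (10) gives

$$\ln m=(1-o(1))\,t\ln q=\Omega(\ln^2K).$$

For $r\ge1$, it gives

$$\liminf_{K\to\infty}\frac{\ln m^*}{\ln K}\ge\frac{t(r+1)}{rt+r+1}.$$

The integer $t$ is arbitrary, and the right side tends to $1+1/r$ as $t\to\infty$.

For the matching upper bounds, use Theorem 2 with $\eta=(c-2)\varepsilon$ when $c>2$. Use Theorem 1 with $\eta=(c-2r-1)\varepsilon$ when $c>2r+1$. This establishes Table I.

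*Theorem 3 (Price of Universality):* Fix $\varepsilon,c>0$ with $c\varepsilon<1$. For finite sources and losses with values in $[0,1]$, the following hold as $K\to\infty$.

1) If $c<2$, then $m^*(K;\varepsilon,c)=\infty$ for all sufficiently large $K$.

2) If $2<c<3$, then $m^*(K;\varepsilon,c)=K^{\Theta(\log K)}$.

3) If $2r+1<c<2r+3$ for an integer $r\ge1$, then $m^*(K;\varepsilon,c)=K^{1+1/r+o(1)}$.

## V. Applications

### A. Decision Trellises

Let the features $X_1,\dots,X_n$ be conditionally independent given $Y$. Consider a trellis [1] that reads them in order, with $Z_0$ constant and $Z_j=\alpha_j(Z_{j-1},X_j)$. Let $\delta_j(K)$ be the tailored guarantee for the composite feature $(Z_{j-1},X_j)$. Design the layers one at a time by the algorithm of Section III-B.

Fix a final loss $\ell$. At layer $j$, regard each rule $\beta$ on the unread features as an output, with loss

$$E[\ell(y,\beta(X_{j+1},\dots,X_n))\mid Y=y].$$

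This loss lies in $[0,1]$. By conditional independence, its excess risk under $\alpha_j$ is the increase in Bayes risk from $(Z_{j-1},X_j,\dots,X_n)$ to $(Z_j,X_{j+1},\dots,X_n)$. These increases telescope. Hence the trellis has excess risk at most

$$(2r+1)\sum_j\delta_j(K)+n\eta$$

for every final loss in $[0,1]$. Only the leaf labels change with the loss.

### B. Blind Compression

In blind compression, an encoder sees $X$ but not $Y$ and sends one of $K$ messages. A decoder produces $X'$, and the error is the total variation distance between the laws of $(X',Y)$ and $(X,Y)$. By Lemma 1, $\delta(K)$ is the least error with unlimited shared randomness. The quantity $u(K)$ is the least error with a deterministic encoder and no shared randomness.

Take any sequence of finite sources with $\delta_n(K_n)\to0$ and $\ln K_n\le nR_0$. In Theorem 1, let $r\to\infty$ and $\eta\to0$ so slowly that $r\delta_n(K_n)\to0$ and $\ln(r/\eta)=o(n)$. We obtain deterministic encoders with at most $e^{n(R_0+o(1))}$ messages and vanishing error. Thus shared randomness does not lower the rate of blind compression at vanishing error. No independence or stationarity of the sources is required.

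### C. The Log Likelihood Loss

The log likelihood loss is unbounded, but simulation controls it as well. Suppose there are $M$ classes. If two joint laws are within distance $\epsilon\le1-1/M$, their conditional class entropies differ by at most $\epsilon\log(M-1)+h(\epsilon)$, where $h$ is the binary entropy [23]. By Lemma 1 and data processing, any partition with $\sup_\ell\Delta(\alpha,\ell)\le\epsilon$ therefore satisfies

$$H(Y\mid\alpha(X))-H(Y\mid X)\le\epsilon\log(M-1)+h(\epsilon).$$

## VI. Summary and Conclusion

We compared partitions tailored to a loss with partitions that must serve all losses in $[0,1]$. For every finite source, a factor $2r+1$ in the worst-case excess risk and an additive tolerance $\eta$ allow one partition with $O(r^2\eta^{-4}K^{1+1/r})$ bins to replace all the tailored $K$-bin partitions. This partition can be computed in randomized polynomial time. Both the odd factors and the exponents are sharp. Between the factors 2 and 3, the number of bins needed is quasi-polynomial, and below 2 it is unbounded.

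Some questions remain. Theorem 3 does not decide the boundary values $c=2,3,5,7,\dots$. We have not optimized the dependence on $\eta$, which matters when the target excess risk is polynomially small in $K$. Finally, the lower bounds use large class alphabets and apply only to deterministic partitions. Encoders with private randomness may follow a different staircase.

## Appendix
## Existence of the Table

Choose all entries $\phi_{a,f}(\omega)$ independently and uniformly from $[D]$. We show that each of (P1)–(P3) fails with probability $o(1)$. Recall that $D$ is fixed, and that the logarithms of $Q$, $kq$, $d$, and $D^k$ are all $o(s)$.

We first reduce weightings to uniform distributions. Suppose that a weighting puts mass at most $1/n$ on each value of some label, and that at least $n$ labels exist. Increase it to a probability distribution with the same bound. Its label marginal is then a mixture of uniform distributions on $n$ labels, because these are the extreme points of the set of such marginals. Draw the remaining coordinates for each label from their conditional law. This shows that the weighting is bounded above by a mixture of uniform distributions on $n$ elements with distinct labels. It suffices to verify (P1) and (P2) for such distributions.

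*Property (P1):* Fix $a$, a set of $s$ points, and $s$ pairs $(f,w)$ with distinct $f$. The $s^2$ fitting indicators involve distinct entries of the table. They are independent, with mean $1/D$. Their average exceeds $2/D$ with probability at most $e^{-2s^2/D^2}$. The number of choices is at most

$$Q(kq\,QD^k)^s=e^{o(s^2)}.$$

*Property (P2):* Fix $s^3$ pairs $(a,\omega)$ with distinct $a$, and $s$ triples $(i,v,w)$ with distinct $(i,v)$. Two such triples have the same value of $v-ai$ for at most one $a$. Remove the at most $s^2$ keys for which this happens. They contribute at most $1/s\le1/D$ to the average.

The remaining indicators involve distinct entries of the table, and there are at most $s^4$ of them. Their sum exceeds $2s^4/D$ with probability at most $e^{-2s^4/D^2}$. The number of choices is at most

$$(Qkq)^{s^3}(dQD^k)^s=e^{o(s^4)}.$$

*Property (P3):* Fix $a,f,w,f',w'$ with $f'\ne f$, and condition on $\phi_{a,f}$. This determines whether $(a,f,w)$ is typical. If it is, it also determines the conditional law of $\omega$, whose atoms are at most $D^{k+1}/(kq)\le1/s$.

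The function $\phi_{a,f'}$ is independent of $\phi_{a,f}$. The conditional probability that $(f',w')$ fits is therefore a weighted average of independent indicators of mean $1/D$, with weights at most $1/s$. It exceeds $2/D$ with probability at most $e^{-2s/D^2}$. The number of choices is at most $Q^3D^{2k}=e^{o(s)}$.

A union bound in each case shows that the required table exists for all large $q$.
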